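# The worst-case corrective term in large deviation inequalities for suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_n$ be the supremum of the sums of $n$ i.i.d. observations over a countable class of centered functions with values in $[-1,1]$, and assume that $\mathbb E[Z_n]=o(n)$. Marchina bounded the upper $e^{-nx}$-quantile of $Z_n/n$ by an inverse Legendre transform plus a corrective term that decays logarithmically. We determine how far these two terms can be improved.

The first term exceeds the limit $y$ of the quantile by a factor of at most 2, and 2 is optimal. With $y$ as leading term and $x$ fixed, the corrective term of a Donsker class is at most $((1-y)(x-J(y))+o(1))/\log n$, where $J$ is the large deviation rate function. This constant is positive only when $x$ lies in a jump of $J$. For every possible triple $(x,y,J(y))$ that makes it positive, we construct a single Donsker class that attains it. We also obtain matching bounds for other growth rates of $\mathbb E[Z_n]$. Finally, for bounded random vectors in a separable Banach space, logarithmic convergence occurs under some equivalent norm if and only if the space has no type $p>1$.

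**Keywords:** empirical process, large deviations, lower bound, Donsker class, convex comparison, Rademacher type.

## 1 Introduction

Consider independent random variables $X_1,X_2,\dots$ with common law $P$ on a measurable space $\mathcal X$. In this paper a *class* is a nonempty countable set $\mathscr F$ of measurable functions $f:\mathcal X\to[-1,1]$ with $P(f)=0$. We set
$$S_n(f):=\sum_{k=1}^n f(X_k),\qquad Z_n:=\sup_{f\in\mathscr F}S_n(f),\qquad E_n:=\mathbb E[Z_n]/n,$$
and we study the values that $Z_n$ reaches with probability $e^{-nx}$.

Talagrand's inequality [15] and its refinements by Ledoux [6], Massart [9], Bousquet [2] and Klein and Rio [5] describe the functions through their variances. They therefore miss the large deviation rate in general. Sharper bounds were known under entropy conditions (Talagrand [14]) and for classes of sets (Rio [12]). Marchina [8] treated arbitrary classes. With $\ell_f(t):=\log P(e^{tf})$ and $\ell_{\mathscr F}:=\sup_f\ell_f$, his Theorem 3.1 gives
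$$\mathbb P\big(Z_n-\mathbb E[Z_n]>n(\ell_{\mathscr F}^{*-1}(x)+c_n(x))\big)\le e^{-nx}.\tag{1.1}$$
The corrective term $c_n$ depends only on $\bar E_n:=(E_1+\dots+E_n)/n$. It satisfies $c_n(x)\le 2(x+1)/\log(2/\bar E_n)$, and $c_n(x)\sim 2x/\log(1/\bar E_n)$ as $\bar E_n\to0$. Thus it is of order $1/\log n$ even when $E_n$ is of order $n^{-1/2}$.

Marchina notes that $\ell_{\mathscr F}$ is optimal for Laplace transforms. He also notes that $\ell^*_{\mathscr F}$ might be smaller than the true rate function $\inf_f\ell_f^*$, for which see Sethuraman [13] and Wu [18]. Two questions follow. How much is lost in the leading term of (1.1)? Can a fixed class, with a fixed law, really require a logarithmic corrective term?

We show that the worst loss in the leading term is a factor 2. We then construct a single Donsker class whose quantiles converge to their limit at speed exactly $1/\log n$ (Theorem 3.1). A new deviation inequality with the true, possibly nonconvex, rate function shows that the constant in this example is the largest possible (Theorem 3.2 and Corollary 3.3). In general the worst-case speed is $1/\log(N/n)$, where $N$ is the sample size at which the assumed bound on $\mathbb E[Z_N]$ reaches $n$.

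For fixed $x$, this speed occurs only inside jumps of the rate function. We give two further lower bounds. If $x$ may depend on $n$, the order $1/\log n$ is optimal in (1.1) itself for a single Donsker class (Theorem 3.6). In the function-by-function Cramér bounds studied by Bahmani [1], it occurs at every $x>0$ for convex subsets of a disc (Example 3.7).

Section 2 collects notation and standard facts, and Section 3 contains the main statements. Section 4 deals with the shape of the rate function and with norms of sums. The proofs are in Section 5.

## 2 Notation and preliminary results

**Notation 2.1.** For a real random variable $W$ and $u\in\,]0,1[$, let $Q_W(u):=\inf\{v:\mathbb P(W>v)\le u\}$. Then $\mathbb P(W>Q_W(u))\le u$, and $\mathbb P(W\ge v)>u$ implies $Q_W(u)\ge v$. For $x>0$ we put
$$\zeta_n(x):=n^{-1}Q_{Z_n}(e^{-nx}).$$

**Notation 2.2.** For $\phi=\ell_f$ or $\phi=\ell_{\mathscr F}$, the inverse Legendre transform is $\phi^{*-1}(x)=\inf_{t>0}(x+\phi(t))/t$. We write
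$$q_f:=\ell_f^{*-1},\qquad q:=\sup_{f\in\mathscr F}q_f,\qquad J(y):=\inf\{z\ge0:q(z)\ge y\}.$$
The function $J$ is the left-continuous version of $\inf_f\ell_f^*$. Its jumps correspond to the intervals on which $q$ is constant.

The function-by-function remainder is
$$\rho_n(x):=Q_{W_n}(e^{-nx}),\qquad\text{where } W_n:=\sup_{f\in\mathscr F}\big(n^{-1}S_n(f)-q_f(x)\big).$$

The following facts are standard. Part (i) is a consequence of Hölder's inequality (see [11]), part (iii) of Theorem 1 in Hoeffding [4], and part (iv) of Cramér's theorem applied to each $f$.

**Proposition 2.3.** *Let $f,g$ be centered functions with values in $[-1,1]$.*

*(i) $q_{af+bg}\le a\,q_f+b\,q_g$ for $a,b\ge0$.*

*(ii) $q_f$ is nondecreasing, $q_f(x)/x$ is nonincreasing, and $0\le q_f(x)\le\min(1,\sqrt{2x})$. Hence $q$ has the same properties and is continuous. Moreover $q_f(x)/\sqrt x\to\sqrt{2P(f^2)}$ as $x\to0$.*

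*(iii) If $g=\mathbb 1_U-P(U)$ and $P(U)\le p<1/2$, then $q_g(x)^2\le x/\log((1-p)/p)$.*

*(iv) $\liminf_n\zeta_n(x)\ge q(x)$ for every $x>0$.*

We measure the growth of $\mathbb E[Z_n]$ as follows.

**Definition 2.4.** A *gauge* is a function $\omega:\,]0,\infty[\,\to\,]0,\infty[$ such that $\omega(u)/\sqrt u$ is nondecreasing and $\omega(u)/u$ is nonincreasing with limit $0$ at infinity. It is an increasing homeomorphism, and we set
$$L(v):=\log\big(\omega^{-1}(v)/v\big).$$
The function $L$ is continuous and nondecreasing. As $v\to\infty$, it tends to infinity and $L(v)\le\log v+O(1)$.

For $\omega(u)=u^\beta$ with $1/2\le\beta<1$, we have $L(n)=(\beta^{-1}-1)\log n$. A Donsker class satisfies $\mathbb E[Z_n]=O(\sqrt n)$ (see [16, Lemma 2.3.11]), which corresponds to $L(n)=\log n$.

We shall use the approximation criterion for the central limit theorem [7, Section 10.1] in the following form. Applied in $l_\infty(\mathscr F)$, it gives the Donsker property.

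**Proposition 2.5.** *Let $V_1,V_2,\dots$ be bounded, centered, measurable maps from $\mathcal X$ into a Banach space, each with finite-dimensional range. If $\sum_i\sup_n n^{-1/2}\,\mathbb E\|S_n(V_i)\|<\infty$, then $\sum_iV_i(X_1)$ satisfies the central limit theorem.*

## 3 Main results

We begin with the lower bound. Neither the class nor the law depends on $n$.

**Theorem 3.1.** *Let $\omega$ be a gauge, let $0<y<1$, and let $\log(1+y)\le x_0<x_1<\infty$. Let $P$ be the uniform law on $[0,1]$. There is a class $\mathscr F$ with the following properties.*

*(a) $\mathbb E[Z_n]=O(\omega(n))$. If $\omega(u)=\sqrt u$, then $\mathscr F$ is a Donsker class.*

*(b) $q=y$ on $[x_0,x_1]$, and $J(y)=x_0$.*

*(c) For every $x\in\,]x_0,x_1]$,*
$$\lim_{n\to\infty}L(n)\big(\zeta_n(x)-y\big)=(1-y)(x-x_0).$$

The next inequality holds for every class. It involves the expected supremum for a larger sample.

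**Theorem 3.2.** *Let $n\ge1$ and $x>0$. For a positive integer $K$, put*
$$\Delta(K):=n^{-1}\big(2\,\mathbb E[Z_{Kn}]+1+x^{-1}\log n\big).$$

*(a) If $T>0$ and $\log K\ge x+T(1-q(x))$, then*
$$\zeta_n(x)\le\sup_{0\le z\le x}\Big\{q(z)+\frac{x-z}{T}\Big\}+\Delta(K).$$

*(b) If $K\ge2$, then $\rho_n(x)\le x/\log K+\Delta(K)$.*

Together with Proposition 2.3 (iv), this recovers the convergence $\zeta_n(x)\to q(x)$ whenever $E_n\to0$. Thus $q$ is the smallest possible leading term. A suitable choice of $K$ shows that the class of Theorem 3.1 is extremal.

**Corollary 3.3.** *Assume that $\mathbb E[Z_n]=O(\omega(n))$ for a gauge $\omega$. Let $x>0$ and $y=q(x)$. Then*
$$\limsup_{n\to\infty}L(n)\big(\zeta_n(x)-y\big)\le(1-y)\big(x-J(y)\big),\tag{a}$$
$$\limsup_{n\to\infty}L(n)\,\rho_n(x)\le x.\tag{b}$$
*For every gauge, some class with $\mathbb E[Z_n]=O(\omega(n))$ satisfies $L(n)\rho_n(x)\to x$ for all $x>0$.*

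By Proposition 4.2 below, Theorem 3.1 covers every triple $(x,y,J(y))$ with $y>0$ for which the right-hand side of (a) is positive. If $y=0$, all the functions vanish almost surely.

**Remark 3.4 (Comparison with (1.1)).** Assume that $\mathbb E[Z_n]=O(n^\beta)$ with $1/2\le\beta<1$. For fixed $x$, (1.1) gives
$$\zeta_n(x)\le\ell^{*-1}_{\mathscr F}(x)+\Big(\frac2\beta+o(1)\Big)\frac{x}{L(n)}.$$
Corollary 3.3 replaces $\ell^{*-1}_{\mathscr F}$ by $q$ and, at the same time, $2/\beta$ by $1$. With leading term $q$, no constant below $1$ works for all these classes: take $x_0=\log(1+y)$ and $y$ small in Theorem 3.1. The centering by $\mathbb E[Z_n]$ is negligible at this scale.

**Remark 3.5 (Tail probabilities).** For the class of Theorem 3.1, $J(y')\ge x_1$ for every $y'>y$. Yet (c) implies that, for $0<u<(1-y)(x_1-x_0)$,
$$\lim_{n\to\infty}\frac1n\log\mathbb P\Big(\frac{Z_n}n>y+\frac u{L(n)}\Big)=-x_0-\frac u{1-y}.$$
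The jump of $J$ is thus spread linearly over a layer of width of order $1/L(n)$. For this class and $x\in\,]x_0,x_1]$, a bound with leading term $q$ and corrective term $o(1/L(n))$ fails by an exponential factor.

We next keep the larger leading term of (1.1). For Donsker classes, Marchina's corrective term is at most a constant times $(x+1)/\log n$. The dependence on $n$ cannot be improved, whatever dependence on $x$ is allowed.

**Theorem 3.6.** *Let $h$ be any positive function on $]0,\infty[$, and let $\delta_n=o(1/\log n)$ be a positive sequence. There is a Donsker class such that, for infinitely many $n$ and for some $x$ depending on $n$,*
$$\mathbb P\big(Z_n-\mathbb E[Z_n]>n(\ell^{*-1}_{\mathscr F}(x)+h(x)\delta_n)\big)>e^{-nx}.$$

For $\rho_n$, the logarithmic order already appears in a classical setting.

**Example 3.7 (Convex sets).** Let $P$ be uniform on the unit disc. For each $m\ge3$, fix an inscribed regular $m$-gon. Its sides cut $m$ caps off the disc. Let $\mathscr C$ be a countable family of Borel convex sets containing, for every $m$, all the sets obtained by removing some of these caps from the disc. For $\mathscr F=\{\pm(\mathbb 1_C-P(C)):C\in\mathscr C\}$ and every $x>0$,
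$$\frac x{20}\le\liminf_{n\to\infty}\rho_n(x)\log n\le\limsup_{n\to\infty}\rho_n(x)\log n\le x.$$

## 4 About the rate function $J$

### 4.1 Convexification and jumps

The first result measures the cost of exchanging the supremum over $f$ and the infimum over $t$. Its upper bound parallels the classical comparison between a quasi-concave function and its least concave majorant.

**Proposition 4.1.** *For every class and every $x>0$,*
$$q(x)\le\ell^{*-1}_{\mathscr F}(x)\le2q(x).$$
*For each $x>0$ the constant $2$ is optimal, already among classes of two functions.*

The second result shows that the restriction on $x_0$ in Theorem 3.1 is necessary.

**Proposition 4.2.** *If $y=q(x)>0$ and $J(y)<x$, then $J(y)\ge\log(1+y)$.*

### 4.2 The case of norms of sums

Let $\mathbb B$ be a real separable Banach space, and let $X_1$ be centered with values in its unit ball. Taking for $\mathscr F$ a countable norming subset of the dual unit ball gives $Z_n=\|X_1+\dots+X_n\|$. Rademacher type is invariant under equivalent renorming, so the next theorem is a dichotomy.

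**Theorem 4.3.** *(a) If $\mathbb B$ has type $p\in\,]1,2]$, there is a constant $C$, depending only on $\mathbb B$ and $p$, such that for all such laws, all $n\ge1$ and all $x>0$,*
$$\zeta_n(x)\le q(x)+Cn^{1/p-1}+\frac{\log n}{nx}.$$

*(b) Suppose that $\mathbb B$ has no type $p>1$. Let $0<y<1$ and $x>\log2$. There are an equivalent norm and a centered random vector in its unit ball, satisfying the central limit theorem, for which $q(x)=y$ and*
$$\lim_{n\to\infty}\big(\zeta_n(x)-y\big)\log n=(1-y)(x-\log2).$$

## 5 Proofs

### 5.1 Proofs of Section 3

The examples use a discretized form of the familiar class of finite sets. Let $P$ be uniform on $[0,1]$, let $A$ be an interval of length $\varepsilon$, and let $k\ge1$ and $p>0$ be real numbers. Divide $A$ into finitely many equal intervals of length at most $p/k$, called *cells*, and set
$$\mathscr G(A,k,p):=\{\mathbb 1_U-P(U):U\text{ is a union of at most }k\text{ cells}\}.$$
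Every such $U$ has $P(U)\le p$, and any collection of at most $k$ points of $A$ is covered by one of them. The following bound does not depend on $p$.

**Lemma 5.1.** *We have $\mathbb E\sup_{g\in\mathscr G(A,k,p)}|S_n(g)|\le\min\big(2n\varepsilon,\sqrt{nk\varepsilon}\,\big)$.*

*Proof.* For a cell $c$, let $N_c:=S_n(\mathbb 1_c-P(c))$. The supremum is at most $\sum_c|N_c|$, and also at most $(k\sum_cN_c^2)^{1/2}$. Now use $\mathbb E|N_c|\le2nP(c)$ and $\mathbb E[N_c^2]\le nP(c)$. □

*Proof of Theorem 3.1.* **Step 1: the base function.** Let $B$ be an interval of length $e^{-x_0}$. Let $f_0$ equal $y$ on $B$ and $-y/(e^{x_0}-1)$ elsewhere. It is centered, and $f_0\ge-1$ because $x_0\ge\log(1+y)$.

We have $ty-x_0\le\ell_{f_0}(t)\le ty$, and $\ell_{f_0}(t)-ty\to-x_0$ as $t\to\infty$. Hence
$$q_{f_0}(z)<y\ \text{ for }z<x_0,\qquad q_{f_0}(z)=y\ \text{ for }z\ge x_0.\tag{5.1}$$
By Proposition 2.3 (ii), there is $c_0>0$ such that $q_{f_0}(z)\ge c_0\sqrt z$ on $[0,x_1]$.

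**Step 2: the class.** Put $\varepsilon_i:=e^{-i}i^{-4}$. Choose a positive integer $i_0>L(1)$ with $\sum_{i\ge i_0}\varepsilon_i\le e^{-x_0}$. For $i\ge i_0$, choose disjoint intervals $A_i\subset B$ of length $\varepsilon_i$, and real numbers $k_i>1$ with $L(k_i)=i$. Choose $p_i>0$ so small that
$$p_i\le ye^{-i}\qquad\text{and}\qquad\log\frac{1-p_i}{p_i}\ge\frac{e^{2i}}{c_0^2}.$$
With $\mathscr G_i:=\mathscr G(A_i,k_i,p_i)$, define
$$\mathscr F:=\{f_0\}\cup\big\{(1-e^{-i})f_0+(1-y)g:\ i\ge i_0,\ g\in\mathscr G_i\big\}.$$
These functions are centered and take their values in $[-1,1]$.

**Step 3: proof of (b).** Proposition 2.3 (iii) gives
$$q_g(z)\le c_0e^{-i}\sqrt z\qquad\text{for }g\in\mathscr G_i,\ z\ge0.\tag{5.2}$$
So $q_g\le e^{-i}q_{f_0}$ on $[0,x_1]$. By Proposition 2.3 (i), $q_f\le q_{f_0}$ on this interval for every $f\in\mathscr F$. Thus $q=q_{f_0}$ on $[0,x_1]$, and (5.1) yields (b).

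**Step 4: proof of (a).** Let $M_i:=k_ie^i$, so that $\omega(M_i)=k_i$. The two monotonicity properties of a gauge give
$$\omega(n)\ge k_i\min\big(n/M_i,\sqrt{n/M_i}\,\big).$$
Since $\varepsilon_i=i^{-4}k_i/M_i$, Lemma 5.1 implies that for all $n$,
$$\mathbb E\sup_{g\in\mathscr G_i}|S_n(g)|\le2i^{-2}\omega(n).\tag{5.3}$$
Also $\mathbb E|S_n(f_0)|\le\sqrt n\le\omega(n)/\omega(1)$. Summing over $i$ proves that $\mathbb E[Z_n]=O(\omega(n))$.

The map $z\mapsto(f(z))_{f\in\mathscr F}$ is the sum of a rank-one term coming from $f_0$ and one finite-dimensional term for each $\mathscr G_i$. If $\omega(u)=\sqrt u$, then (5.3) and Proposition 2.5 show that $\mathscr F$ is Donsker.

**Step 5: proof of (c).** Let $n$ be large, and set
$$i:=\lfloor L(n)\rfloor+1,\qquad k:=\Big\lceil\frac{n(x-x_0)}{\log(1/\varepsilon_i)}\Big\rceil-1.$$
Then $k\le n$. Moreover $n<k_i$, because $L(n)<L(k_i)$.

Consider the event that $X_1,\dots,X_k\in A_i$ and $X_{k+1},\dots,X_n\in B$. Its probability is $\varepsilon_i^ke^{-(n-k)x_0}>e^{-nx}$. On this event, let $U$ be the union of the cells containing $X_1,\dots,X_k$. The corresponding element of $\mathscr F$ shows that
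$$Z_n\ge(1-e^{-i})ny+(1-y)(k-np_i)\ge ny+(1-y)k-2ne^{-i}.$$
Consequently $\zeta_n(x)-y\ge(1-y)k/n-2e^{-i}$.

Now $\log(1/\varepsilon_i)\sim L(n)$, $L(n)/n\to0$ and $L(n)e^{-i}\to0$. The lower limit in (c) is therefore at least $(1-y)(x-x_0)$. The matching upper bound is Corollary 3.3 (a), whose proof does not use the present theorem. □

The upper bounds rest on a comparison between an exponential moment at sample size $n$ and a first moment at sample size $Kn$. Exponentially compensated suprema appear in Vitale [17] for Gaussian processes and in Klein and Rio [5] for left deviations. Our induction is in the spirit of Maurey [10]. Rejection sampling was used to pass to a larger i.i.d. sample by Haghtalab, Roughgarden and Shetty [3], in online learning.

**Lemma 5.2.** *Let $t>0$, let $\gamma\in\mathbb R$, and let $K\ge e^{t-\gamma}$ be an integer. Put $\Gamma_f:=\max(\ell_f(t),\gamma)$. Then*
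$$\log\mathbb E\sup_{f\in\mathscr F}\exp\big(tS_n(f)-n\Gamma_f\big)\le2t\,\mathbb E[Z_{Kn}].$$

*Proof.* By monotone convergence we may take $\mathscr F=\{f_1,\dots,f_m\}$. Write $\mathbf f:=(f_1,\dots,f_m)$ and $\Gamma:=(\Gamma_{f_1},\dots,\Gamma_{f_m})$. Let $Y_1,\dots,Y_K$ be independent with law $P$, and set $V:=2t\sum_{j\le K}\mathbf f(Y_j)$.

Call $\Psi:\mathbb R^m\to\mathbb R$ *admissible* if it is convex, nondecreasing in each coordinate, and satisfies $\Psi(a+s\mathbf 1)=\Psi(a)+s$ for $s\in\mathbb R$. We claim that every admissible $\Psi$ satisfies
$$\lambda:=\log\mathbb E\exp\Psi\big(t\mathbf f(X_1)-\Gamma\big)\le\mathbb E[\Psi(V)].\tag{5.4}$$

We may assume that $\Psi(0)=0$. Then $\mathbb E[\Psi(V)]\ge0$ by Jensen's inequality, so we may also assume that $\lambda>0$.

Let $\psi:=\Psi(t\mathbf f-\Gamma)$, and let $\nu$ be the probability measure with density $d:=e^{\psi-\lambda}$ with respect to $P$. Since $\psi\le t-\gamma$, we have $d\le K$. The relative entropy of $\nu$ with respect to $P$ is $H=\nu(\psi)-\lambda$.

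The entropy inequality gives $t\nu(f_i)\le\Gamma_{f_i}+H$ for each $i$. Hence $\psi\le\Psi(t(\mathbf f-\nu(\mathbf f)))+H$. Integrating against $\nu$, we obtain
$$\lambda\le\mathbb E[\Psi(W)],\qquad W:=t\big(\mathbf f(Y)-\nu(\mathbf f)\big),\quad Y\sim\nu.\tag{5.5}$$

We now construct $Y$ from $Y_1,\dots,Y_K$. Mark each index $j$ independently with probability $d(Y_j)/K$. Let $\sigma$ be the first marked index, with $\sigma=\infty$ if there is none. Then
$$s:=\mathbb P(\sigma<\infty)=1-(1-1/K)^K>1/2.$$
Set $Y:=Y_\sigma$ if $\sigma<\infty$. Otherwise, draw $Y$ independently from $\nu$.

Given any value of $\sigma$, the variable $Y$ has law $\nu$ and is independent of $(Y_j)_{j\ne\sigma}$. So $Y$ is independent of the pair $(\sigma,\sum_{j\ne\sigma}\mathbf f(Y_j))$. It follows that $\mathbb E[V\mid Y]$ equals $2ts\,\mathbf f(Y)$ plus a constant vector. As $V$ is centered, $\mathbb E[V\mid Y]=2sW$. Using convexity, $\Psi(0)=0$ and $2s>1$, we get
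$$\mathbb E[\Psi(V)]\ge\mathbb E[\Psi(2sW)]\ge2s\,\mathbb E[\Psi(W)]\ge\lambda.$$
This proves (5.4).

Finally, let $V_1,\dots,V_n$ be independent copies of $V$, and set $\Psi_k(a):=\mathbb E\max_i(a+V_{k+1}+\dots+V_n)_i$. Every translate of $\Psi_k$ is admissible, so (5.4) gives
$$\mathbb E\exp\Psi_k\big(a+t\mathbf f(X_k)-\Gamma\big)\le\exp\Psi_{k-1}(a)\qquad\text{for all }a\in\mathbb R^m.$$
Integrate successively over $X_n,\dots,X_1$. Since $\Psi_n(a)=\max_ia_i$ and $\Psi_0(0)=2t\,\mathbb E[Z_{Kn}]$, the lemma follows. □

To reach the nonconvex rate function, different functions must use different values of $t$. The $n$ values $t_i:=nx/i$, $1\le i\le n$, suffice. Indeed, suppose that $x+\ell_f(t)\le t$. Then $t\ge x$, so $i:=\lceil nx/t\rceil$ belongs to $\{1,\dots,n\}$. Since $\ell_f(s)/s$ is nondecreasing in $s$,
$$x\le t_i\le t\qquad\text{and}\qquad\frac{x+\ell_f(t_i)}{t_i}\le\frac{x+\ell_f(t)}t+\frac1n.\tag{5.6}$$

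**Lemma 5.3.** *Let $x>0$, $0<b<1$, $0<T\le\infty$ and $D\ge0$. Put $\gamma(t):=t(b+1/n)-x$. Assume that:*

*(i) each $f\in\mathscr F$ satisfies $x+\ell_f(t)\le bt$ for some real $t\in\,]0,T]$;*

*(ii) for every real $t\in\,]0,T]$ and every subclass $\mathscr H$ with $\ell_{\mathscr H}(t)\le\gamma(t)$,*
$$\log\mathbb E\exp\Big(t\sup_{f\in\mathscr H}S_n(f)\Big)\le n\gamma(t)+tD.$$

*Then $n\zeta_n(x)\le nb+D+1+x^{-1}\log n$.*

*Proof.* By (i) and (5.6), the sets $\mathscr H_i:=\{f\in\mathscr F:\ell_f(t_i)\le\gamma(t_i)\}$ with $t_i\le T$ cover $\mathscr F$. By (ii) and Markov's inequality, the supremum over a nonempty $\mathscr H_i$ exceeds $nb+D+1+x^{-1}\log n$ with probability at most
$$\exp(-nx-t_ix^{-1}\log n)\le e^{-nx}/n.$$
A union bound concludes. □

*Proof of Theorem 3.2.* Fix $f\in\mathscr F$ and $T>0$. The function $\kappa(t):=t\ell_f'(t)-\ell_f(t)$ is continuous and nondecreasing, and $\kappa(0)=0$. The derivative of $(z+\ell_f(t))/t$ in $t$ is $(\kappa(t)-z)/t^2$. Thus $q_f(z)=(z+\ell_f(t))/t$ whenever $t>0$ and $\kappa(t)=z$.

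If $\kappa(T)\ge x$, take $z=x$ and $t\in\,]0,T]$ with $\kappa(t)=x$. Otherwise, take $t=T$ and $z=\kappa(T)$. In both cases $0\le z\le x$ and
$$\frac{x+\ell_f(t)}t=q_f(z)+\frac{x-z}T.\tag{5.7}$$

To prove (a), let $b$ be the supremum in its statement. We may assume that $b<1$, since $\zeta_n(x)\le1$. Condition (i) of Lemma 5.3 follows from (5.7). Since $b\ge q(x)$, every $t\le T$ satisfies
$$t-\gamma(t)\le x+T(1-q(x))\le\log K.$$
Lemma 5.2, applied to $\mathscr H$ with $\gamma=\gamma(t)$, now gives condition (ii) with $D=2\,\mathbb E[Z_{Kn}]$. This proves (a).

To prove (b), take $T=\log K$. For each $t_i\le T$, apply Lemma 5.2 with $\gamma=0$, and then Markov's inequality. Outside an event of probability at most $e^{-nx}$, we obtain
$$S_n(f)\le n\,\frac{x+\ell_f(t_i)}{t_i}+2\,\mathbb E[Z_{Kn}]+\frac{\log n}x\qquad\text{for all }f\in\mathscr F\text{ and all }t_i\le T.$$
If $q_f(x)+x/T<1$, then (5.7) and (5.6) turn this into $n^{-1}S_n(f)\le q_f(x)+x/T+\Delta(K)$. For the other functions this inequality holds because $f\le1$. □

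*Proof of Corollary 3.3.* Write $L=L(n)$, and take $K:=\lfloor e^L/L^4\rfloor$ for large $n$. Then $\log K\sim L$. Since $\omega(ne^L)=n$ and $\omega(u)/\sqrt u$ is nondecreasing, $\omega(Kn)\le n/L^2$. Together with $L=O(\log n)$, this gives $L\,\Delta(K)\to0$. Hence (b) follows from Theorem 3.2 (b).

Part (a) is trivial if $y=1$. If $y<1$, apply Theorem 3.2 (a) with $T:=(\log K-x)/(1-y)$. This gives
$$L\big(\zeta_n(x)-y\big)\le\frac LT\sup_{0\le z\le x}\big\{x-z-T(y-q(z))\big\}+o(1),$$
where $T\to\infty$ and $L/T\to1-y$.

The supremum is at most $x$, which settles the case $J(y)=0$. Otherwise fix $z_0\in[0,J(y)[$. On $[0,z_0]$, the expression in braces is at most $x-T(y-q(z_0))$, which tends to $-\infty$. On $[z_0,x]$ it is at most $x-z_0$. Letting $z_0$ increase to $J(y)$ proves (a).

For the last assertion, take the class $\bigcup_i\mathscr G_i$ from the proof of Theorem 3.1. It has the required growth by (5.3). Let $i=\lfloor L\rfloor+1$ and $k=\lceil nx/\log(1/\varepsilon_i)\rceil-1$. The event $X_1,\dots,X_k\in A_i$ has probability greater than $e^{-nx}$. Covering these points by cells and using (5.2), we get
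$$\rho_n(x)\ge k/n-p_i-c_0e^{-i}\sqrt x=(x+o(1))/L.\qquad\square$$

*Proof of Theorem 3.6.* Put $y_j:=1-2^{-j}$ for $j\ge1$, and $a_1:=4$. Given $a_j$, choose an integer $n_j\ge e^{a_j}$ so large that
$$2^{-j-1}\Big(\frac1{2\log n_j}-\frac2{n_j}\Big)>\frac{a_j+2}{n_j}+\frac1{\sqrt{n_j}}+h(a_j+1)\,\delta_{n_j},\tag{5.8}$$
and set $a_{j+1}:=n_j$.

Take disjoint intervals $B_j\subset[0,1]$ of length $e^{-a_j}$, and intervals $A_j\subset B_j$ of length $n_j^{-2}$. Let $f_j$ equal $y_j$ on $B_j$ and $-y_j/(e^{a_j}-1)$ elsewhere. Define
$$\mathscr F_j:=\big\{f_j+2^{-j-1}g:\ g\in\mathscr G(A_j,n_j,e^{-n_j})\big\},\qquad\mathscr F:=\bigcup_j\mathscr F_j.$$
The elements of $\mathscr F_j$ are centered, take their values in $[-1,y_{j+1}]$, and are nonpositive outside $B_j$.

By Lemma 5.1 and the bound $P(f_j^2)\le2e^{-a_j}$,
$$\mathbb E\sup_{f\in\mathscr F_j}|S_n(f)|\le3e^{-a_j/2}\sqrt n.$$
The coefficients have sum less than $1$. Thus $\mathbb E[Z_n]\le\sqrt n$, and $\mathscr F$ is Donsker by Proposition 2.5.

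Fix $j$, and let $n=n_j$ and $x=a_j+1$. Every $f\in\mathscr F$ is at most $y_j$ outside a set of measure at most $e^{-n}$. For $f\in\mathscr F_i$, this set is empty if $i<j$, is the union of cells defining $f$ if $i=j$, and is $B_i$ if $i>j$. Hence $P(e^{nf})\le e^{ny_j}+1$. Taking $t=n$ gives
$$\ell_{\mathscr F}^{*-1}(x)\le y_j+(a_j+2)/n.$$

Now let $k:=\lceil n/(2\log n)\rceil-1$. The event that $X_1,\dots,X_k\in A_j$ and $X_{k+1},\dots,X_n\in B_j$ has probability $n^{-2k}e^{-a_j(n-k)}>e^{-nx}$. On this event,
$$Z_n\ge ny_j+2^{-j-1}(k-ne^{-n})\ge ny_j+2^{-j-1}\Big(\frac n{2\log n}-2\Big).$$
The theorem follows from (5.8). □

We shall use one more elementary bound. If $g=\mathbb 1_U-P(U)$ and $P(U)\le p$, then $\ell_g(t)\le pe^t$. Choosing $t=\log(1/p)-\log\log(1/p)$ shows that, for fixed $x>0$ and uniformly in $U$,
$$q_g(x)\le\frac{x+o(1)}{\log(1/p)}\qquad\text{as }p\to0.\tag{5.9}$$

*Proof for Example 3.7.* The bracketing entropy of planar convex sets gives $\mathbb E[Z_n]=O(\sqrt n)$; see [16, Corollary 2.7.9 and Theorem 2.14.2]. The upper bound is then Corollary 3.3 (b).

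For the lower bound, take $m=n^2$. Each cap has probability $a=(2\pi/m-\sin(2\pi/m))/(2\pi)$, which is of order $n^{-6}$. Set
$$k:=\Big\lceil\frac{nx}{\log(1/(ma))}\Big\rceil-1\sim\frac{nx}{4\log n}.$$
With probability $(ma)^k>e^{-nx}$, the first $k$ observations all lie in caps. Let $U$ be the union of the caps that they occupy. Then $g=\mathbb 1_U-P(U)$ belongs to $\mathscr F$, and $P(U)\le na=O(n^{-5})$. By (5.9),
$$\rho_n(x)\ge\frac kn-na-\frac{x+o(1)}{5\log n}=\frac{x+o(1)}{20\log n}.\qquad\square$$

### 5.2 Proofs of Section 4

*Proof of Proposition 4.1.* The first inequality follows from $\ell_f\le\ell_{\mathscr F}$.

For the second, let $b>q(x)$ and $t:=x/b$. For each $f$ there is $s>0$ with $x+\ell_f(s)\le bs$. Then $s\ge t$, so $\ell_f(t)/t\le\ell_f(s)/s\le b$. Thus $(x+\ell_{\mathscr F}(t))/t\le2b$, and we let $b$ decrease to $q(x)$.

For optimality, let $\Lambda\to\infty$, and put $a:=x/\Lambda$ and $p:=e^{-\Lambda}$. Let $f_1$ be centered with values $a$ and $-1$. Let $f_2:=\mathbb 1_U-p$, where $P(U)=p$. For $\mathscr F=\{f_1,f_2\}$, the bound $q_{f_1}\le a$ and (5.9) give $q(x)\le(1+o(1))a$.

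On the other hand, $\ell_{f_1}(t)\ge at-a$ and $\ell_{f_2}(t)\ge t(1-p)-\Lambda$. For $t\le\Lambda+\sqrt\Lambda$, the first of these gives
$$\frac{x+\ell_{\mathscr F}(t)}t\ge a+\frac{x-a}{\Lambda+\sqrt\Lambda}=(2-o(1))a.$$
For larger $t$, the second gives $\ell_{\mathscr F}(t)/t\ge(1+\sqrt\Lambda)^{-1}-p\ge2a$ when $\Lambda$ is large. Hence $\ell_{\mathscr F}^{*-1}(x)\ge(2-o(1))a$. □

*Proof of Proposition 4.2.* Put $x_0:=J(y)$, so that $q(x_0)=y$ by continuity. Choose $f_j\in\mathscr F$ and $t_j>0$ such that
$$q_{f_j}(x_0)\ge y-1/j\qquad\text{and}\qquad(x+\ell_{f_j}(t_j))/t_j\le y+1/j.$$
Then $(x-x_0)/t_j\le2/j$, so $t_j\to\infty$. For $0<s\le t_j$,
$$s(y-1/j)-x_0\le\ell_{f_j}(s)\le s(y+1/j).$$

Along a subsequence, the laws of $f_j(X_1)$ converge weakly to a centered law $\mu$ on $[-1,1]$. It satisfies $e^{-x_0}\le\int e^{s(z-y)}\mu(dz)\le1$ for every $s>0$. Letting $s\to\infty$ shows that $\mu$ is supported by $[-1,y]$ and that $\mu(\{y\})\ge e^{-x_0}$. Since $\mu$ is centered, $\mu(\{y\})\le1/(1+y)$. □

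For Theorem 4.3 (a) we use exchangeability, as Marchina does in [8, Lemma 5.5], but with distribution-free averages. Put $\|\mu\|_{\mathscr F}:=\sup_f|\mu(f)|$ and
$$r_k:=\sup_\nu\mathbb E\|\nu_k-\nu\|_{\mathscr F}.$$
Here $\nu$ ranges over finitely supported laws on $\mathcal X$, and $\nu_k$ is the empirical measure of $k$ independent draws from $\nu$.

**Lemma 5.4.** *For every class and every $t>0$,*
$$\log\mathbb E[e^{tZ_n}]\le n\ell_{\mathscr F}(t)+tD_n,\qquad D_n:=2+3\sum_{k=1}^nr_k.$$

*Proof.* We may assume that $\mathscr F$ is finite and ordered. Let $\hat f_k$ be the first maximizer of $S_{k-1}(f)$, and let $M:=\sum_{k\le n}\hat f_k(X_k)$. Successive conditioning gives $\mathbb E[e^{tM}]\le e^{n\ell_{\mathscr F}(t)}$.

Now fix the sample and put it in a uniformly random order, with expectation $\mathbb E_\pi$. This does not change $Z_n$ or the empirical measure $P_n$. For $k\ge2$, let $P'$ and $P''$ be the empirical measures of the first $k-1$ points and of the remaining points. Given the first $k-1$ points, the conditional mean of the $k$-th term of $M$ is
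$$P''(\hat f_k)\ge Z_n/n-2\|P'-P_n\|_{\mathscr F}-\|P''-P_n\|_{\mathscr F}.$$

By Hoeffding's comparison theorem [16, Proposition A.1.9], the mean of a convex function of a vector sum is no larger under sampling without replacement than under sampling with replacement. The two norms therefore have means at most $r_{k-1}$ and $r_{n-k+1}$.

The first term of $M$ is at least $Z_n/n-2$. Summing over $k$ gives $\mathbb E_\pi[M]\ge Z_n-D_n$. By exchangeability and Jensen's inequality, $\mathbb E[e^{t(Z_n-D_n)}]\le\mathbb E[e^{tM}]$. □

*Proof of Theorem 4.3.* (a) If $\tau$ is the type $p$ constant, symmetrization gives $r_k\le2\tau k^{1/p-1}$. Hence $D_n\le2+6p\tau n^{1/p}$. We may assume that $q(x)<1$. For any $b\in\,]q(x),1[$, Lemma 5.4 applied to subclasses shows that Lemma 5.3 applies with $T=\infty$ and $D=D_n$. Let $b$ decrease to $q(x)$.

(b) Take the class $\mathscr F$ of Theorem 3.1 with $\omega(u)=\sqrt u$, $x_0=\log2$ and $x_1=x$. Then $f_0=\pm y$ and $k_i=e^i$. Since $p_i\le ye^{-i}$, every $f\in\mathscr F$ satisfies $f\ge-y$. We realize this class by uniformly bounded functionals on $\mathbb B$.

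**Step 1: finite-dimensional blocks.** Fix $i$. On a finite auxiliary probability space, take independent variables $\xi_c\in\{-1,0,1\}$, indexed by the cells $c$ of $A_i$, which take each of the values $\pm1$ with probability $1/(2k_i)$. Put $u_c:=k_i\xi_c$, and let $H_i$ be the span of the $u_c$ in $L_1$. Then $\|u_c\|_1=1$, and orthogonality gives
$$\Big\|\sum_ca_cu_c\Big\|_1\le\Big(k_i\sum_ca_c^2\Big)^{1/2}.\tag{5.10}$$

For a nonempty set $I$ of at most $k_i$ cells, define
$$\chi_I:=\sum_{c\in I}\xi_c\prod_{c'\in I\setminus\{c\}}\mathbb 1_{\{\xi_{c'}=0\}}.$$
Then $|\chi_I|\le1$ and $\mathbb E[\chi_Iu_c]=(1-1/k_i)^{|I|-1}\mathbb 1_{\{c\in I\}}$. The factor $(1-1/k_i)^{|I|-1}$ is at least $1/e$. So the functional $\sum_ca_cu_c\mapsto\sum_{c\in I}a_c$ has norm at most $e$ on $H_i$.

**Step 2: embedding the blocks.** By Pisier's theorem (see [7, Chapter 9]), a Banach space with no type $p>1$ contains a 2-isomorphic copy of $l_1^d$ for every $d$. This applies to every closed subspace of finite codimension in $\mathbb B$. Each $H_i$ is isometric to a subspace of some $l_1^d$.

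We use Mazur's construction. The first block is the line spanned by a unit vector $v_0$. At each stage, enlarge the finite set of norm-one functionals already chosen until it norms the sum of the existing blocks within a factor 2. Then choose the next embedding $\iota_i:H_i\to\mathbb B$ with range in their common kernel and with $\|u\|_1\le\|\iota_iu\|\le2\|u\|_1$.

On the algebraic sum of the blocks, the partial-sum projections have norm at most 2. The projection onto each block therefore has norm at most 4.

**Step 3: the random vector.** Define $V:[0,1]\to\mathbb B$ by
$$V:=f_0v_0+\sum_{i\ge i_0}V_i,\qquad V_i:=\sum_{c\text{ cell of }A_i}(\mathbb 1_c-P(c))\,\iota_iu_c.$$
Since $\|V_i\|\le2(\mathbb 1_{A_i}+\varepsilon_i)$, the series converges, $V$ is centered, and $\|V\|\le5$. By (5.10),
$$\mathbb E\|S_n(V_i)\|\le2\sqrt{nk_i\varepsilon_i}=2i^{-2}\sqrt n.$$
Thus $V(X_1)$ satisfies the central limit theorem, by Proposition 2.5.

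**Step 4: the norm.** Compose the functionals of Step 1 with the inverse embeddings and the block projections, and combine them with the coordinate along $v_0$. By the Hahn–Banach theorem, each $f\in\mathscr F$ can then be written $f=\varphi_f\circ V$, with $\varphi_f\in\mathbb B^*$ and $\|\varphi_f\|\le4+4e$. Hence
$$\|v\|':=\max\Big(\frac y5\|v\|,\ \sup_{f\in\mathscr F}|\varphi_f(v)|\Big)$$
is an equivalent norm, and $\|V\|'\le1$.

Since $\|V\|\le5$ and $f\ge-y$ for all $f\in\mathscr F$,
$$\max\big(\|S_n(V)\|',\,ny\big)=\max\Big(\sup_{f\in\mathscr F}S_n(f),\,ny\Big).$$
By Theorem 3.1 (c), the upper $e^{-nx}$-quantile of $\sup_fS_n(f)$ exceeds $ny$ for large $n$. It then equals the corresponding quantile of $\|S_n(V)\|'$, and the stated limit follows. Finally, $q(x)=y$ for the new norm, because $q(x)=\lim_n\zeta_n(x)$ whenever $E_n\to0$. □

## References

[1] S. Bahmani. Instance-dependent uniform tail bounds for empirical processes. arXiv:2209.10053.

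[2] O. Bousquet. (2003). Concentration inequalities for sub-additive functions using the entropy method. *Stochastic Inequalities and Applications*, Progr. Probab. 56, 213–247. Birkhäuser.

[3] N. Haghtalab, T. Roughgarden and A. Shetty. (2024). Smoothed analysis with adaptive adversaries. *J. ACM* **71**, no. 3.

[4] W. Hoeffding. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[5] T. Klein and E. Rio. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

[6] M. Ledoux. (1997). On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1**, 63–87.

[7] M. Ledoux and M. Talagrand. (1991). *Probability in Banach Spaces*. Springer.

[8] A. Marchina. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Process. Appl.* **129**, 3967–3980.

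[9] P. Massart. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28**, 863–884.

[10] B. Maurey. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197.

[11] I. Pinelis. (Quasi)additivity properties of the Legendre–Fenchel transform and its inverse, with applications in probability. arXiv:1305.1860.

[12] E. Rio. (2001). Inégalités de concentration pour les processus empiriques de classes de parties. *Probab. Theory Related Fields* **119**, 163–175.

[13] J. Sethuraman. (1964). On the probability of large deviations of families of sample means. *Ann. Math. Statist.* **35**, 1304–1316.

[14] M. Talagrand. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76.

[15] M. Talagrand. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563.

[16] A. W. van der Vaart and J. A. Wellner. (1996). *Weak Convergence and Empirical Processes*. Springer.

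[17] R. A. Vitale. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24**, 2172–2178.

[18] L. Wu. (1994). Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* **22**, 17–27.
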